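# A SHORT PROOF OF THE GLOBAL CONVERGENCE OF THE HYBRID CD–DY CONJUGATE GRADIENT METHOD

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liu and Du proved that their hybrid conjugate gradient method with the Wolfe line search either reaches a stationary point or satisfies $\liminf\|g_k\|=0$, provided that the objective is bounded below on the initial level set and has a Lipschitz gradient on a neighborhood of that set. We give a short, self-contained proof under the same hypotheses. One application of the Cauchy–Schwarz inequality to the direction formula leads to the divergence of the sum of the steplengths, and convergence then follows as for a gradient method. This replaces the usual growth estimate for the search directions and the comparison of Zoutendijk's series with the harmonic series.

## 1. Introduction

This note gives a simpler proof of the convergence theorem of Liu and Du [7, Theorem 3]. The problem under study is

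$$\min_{x\in\mathbb R^n} f(x), \tag{1.1}$$

where $f$ has a continuous gradient $g$. Writing $g_k=g(x_k)$, a conjugate gradient method for (1.1) takes the form

$$x_{k+1}=x_k+\alpha_kd_k, \tag{1.2}$$

$$d_1=-g_1,\qquad d_k=-g_k+\beta_kd_{k-1}\quad(k\ge2), \tag{1.3}$$

with steplengths $\alpha_k>0$. The conjugate descent parameter of Fletcher [6] and the parameter of Dai and Yuan [4] are

$$\beta_k^{CD}=\frac{\|g_k\|^2}{-d_{k-1}^Tg_{k-1}},\qquad \beta_k^{DY}=\frac{\|g_k\|^2}{d_{k-1}^Ty_{k-1}},$$

where $y_{k-1}=g_k-g_{k-1}$ and the norm is Euclidean.

Fix $0<\delta<\sigma<1$. The Wolfe conditions on $\alpha_k$ are

$$f(x_{k+1})-f(x_k)\le\delta\alpha_kg_k^Td_k, \tag{1.4}$$

$$g_{k+1}^Td_k\ge\sigma g_k^Td_k. \tag{1.5}$$

In [7] the second inequality is strict; we also allow equality. For $0<\mu\le\sigma$, the CDY method of [7] uses

$$\beta_k=\begin{cases}0,& d_{k-1}^Tg_k\le\sigma d_{k-1}^Tg_{k-1},\\ \beta_k^{CD},& \sigma d_{k-1}^Tg_{k-1}<d_{k-1}^Tg_k\le0,\\ \beta_k^{DY},& 0<d_{k-1}^Tg_k<\mu d_{k-1}^Ty_{k-1},\\ \mu\|g_k\|^2/d_{k-1}^Tg_k,& d_{k-1}^Tg_k\ge\mu d_{k-1}^Ty_{k-1}.\end{cases} \tag{1.6}$$

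Dai and Yuan [4] proved the convergence of the DY method by contradiction. If the gradients stay away from zero, then $\|d_k\|^2/(g_k^Td_k)^2$ grows at most linearly, which violates the condition of Zoutendijk [11]. In [5, Theorem 2.3] they extended this argument to a range of parameters containing $[0,\beta_k^{DY}]$, and this range already covers (1.6). Liu and Du [7] use the same argument, as do Sato [10] and Sakai and Iiduka [9] on manifolds. Lucambio Pérez and Prudente [8, Theorem 4.3] recently adapted it to vector optimization.

Our aim is to replace that argument by the observation that

$$\sum_{k\ge1}\alpha_k=\infty.$$

Since sufficient descent and (1.4) give $\sum\alpha_k\|g_k\|^2<\infty$, the theorem follows at once. Sections 2 and 3 contain the whole proof and use no result from the references. Section 4 compares it with the earlier proofs and credits the ingredients it shares with them.

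## 2. The descent property

The hypotheses on $f$ are those of [7].

**Assumption (H).**

(1) On $\Omega=\{x: f(x)\le f(x_1)\}$, the function $f$ has a finite lower bound.

(2) The function $f$ is continuously differentiable, and for some $L>0$ we have $\|g(x)-g(y)\|\le L\|x-y\|$ for all $x,y$ in an open set containing $\Omega$.

Throughout, put

$$s_k=-g_k^Td_k.$$

**Lemma 1.** *Let the iteration* (1.2)–(1.3) *use* (1.6) *and arbitrary positive steplengths, and suppose that no $g_k$ vanishes. Then*

$$s_k\ge(1-\mu)\|g_k\|^2>0\quad(k\ge1),\qquad 0\le\beta_k\le\frac{s_k}{s_{k-1}}\quad(k\ge2). \tag{2.1}$$

*Proof.* We use induction, starting from $s_1=\|g_1\|^2$. Let $s_{k-1}>0$ and $t=g_k^Td_{k-1}$. Then (1.6) gives

$$\beta_k=0\qquad\text{or}\qquad\beta_k=\frac{\|g_k\|^2}{\max\{s_{k-1},\ s_{k-1}+t,\ t/\mu\}},$$

since in its last three branches the maximum is the first, second and third entry, respectively. Hence

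$$\beta_k\ge0,\qquad \beta_kt\le\mu\|g_k\|^2,\qquad \beta_k(s_{k-1}+t)\le\|g_k\|^2.$$

By (1.3), $s_k=\|g_k\|^2-\beta_kt$, so these inequalities give (2.1). □

## 3. Global convergence

The next lemma is the main step.

**Lemma 2.** *Let* (H) *hold, let the iteration* (1.2)–(1.3) *satisfy* (1.4)–(1.6), *and suppose that no $g_k$ vanishes. Then*

$$\sum_{k\ge1}\alpha_ks_k<\infty\qquad\text{and}\qquad\sum_{k\ge1}\alpha_k=\infty.$$

*Proof.* By (1.4) and Lemma 1, $f(x_k)-f(x_{k+1})\ge\delta\alpha_ks_k>0$. So the iterates lie in $\Omega$, where $f$ is bounded below, and the first series converges.

Put $K=L/(1-\sigma)$. From (1.5) and the Lipschitz condition,

$$s_k\le\frac{(g_{k+1}-g_k)^Td_k}{1-\sigma}\le K\alpha_k\|d_k\|^2. \tag{3.1}$$

Thus the slopes $p_k=s_k/\|d_k\|>0$ satisfy $p_k^2\le K\alpha_ks_k\to0$.

For $k\ge2$, take the inner product of (1.3) with $d_k/\|d_k\|^2$. By (3.1), (2.1) and the Cauchy–Schwarz inequality,

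$$1=\frac{s_k}{\|d_k\|^2}+\beta_k\frac{d_k^Td_{k-1}}{\|d_k\|^2}\le K\alpha_k+\frac{s_k}{s_{k-1}}\,\frac{\|d_{k-1}\|}{\|d_k\|}=K\alpha_k+\frac{p_k}{p_{k-1}}. \tag{3.2}$$

If $\sum\alpha_k$ were finite, we could choose $m$ with $K\sum_{i>m}\alpha_i\le\frac12$. For every $k>m$, (3.2) would then give

$$\frac{p_k}{p_m}\ge\prod_{i=m+1}^k(1-K\alpha_i)\ge1-K\sum_{i=m+1}^k\alpha_i\ge\frac12,$$

where we used $(1-a)(1-b)\ge1-a-b$ for $a,b\ge0$. This contradicts $p_k\to0$. □

**Theorem 3** (Liu and Du [7])**.** *Let* (H) *hold, and let the iteration* (1.2)–(1.3) *use the parameter* (1.6) *and steplengths satisfying the Wolfe conditions* (1.4)–(1.5). *Then some $g_k$ is zero, or*

$$\liminf_{k\to\infty}\|g_k\|=0.$$

*Proof.* If no $g_k$ vanishes, Lemmas 1 and 2 give $\sum\alpha_k\|g_k\|^2<\infty$ and $\sum\alpha_k=\infty$. Hence $\liminf\|g_k\|=0$. □

**Corollary.** *Theorem 3 remains true when* (1.5) *is replaced by the strong Wolfe condition $|g_{k+1}^Td_k|\le-\sigma g_k^Td_k$.*

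*Proof.* This condition implies (1.5). □

## 4. Comparison with earlier proofs

**Shared ingredients.** The identity $\beta_k=s_k/s_{k-1}$ for the DY method is due to Dai and Yuan [4]. The corresponding inequality in (2.1) appears in [5], in [7, (3.10)] and in the proof of [2, Proposition 4.9]. A maximum in the denominator of $\beta_k$ was used by Dai [3].

The sufficient descent bound is the one obtained in the proof of [7, Lemma 1]. That lemma is stated with the constant $1$ in place of $1-\mu$, but the constant $1$ fails whenever $g_k^Td_{k-1}>0$.

The convergence of $\sum\alpha_ks_k$ and the bound (3.1) are the classical line search estimates behind Zoutendijk's condition $\sum p_k^2<\infty$. Of that condition we need only $p_k\to0$. The final deduction in Theorem 3 is standard for gradient methods with nonsummable steplengths; see, for example, [1].

**Steps removed.** After these shared estimates, the proofs in [4, 5, 7] take three further steps.

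1. They square the direction formula, divide by $s_k^2$ and complete a square, obtaining $p_k^{-2}\le p_{k-1}^{-2}+\|g_k\|^{-2}$.
2. They assume $\|g_k\|\ge\gamma>0$ and solve this recursion to get the rate $p_k^2\ge\gamma^2/k$.
3. They compare Zoutendijk's series with the harmonic series.

The proof of [8, Theorem 4.3] starts from hypotheses of the form (2.1) and, like ours, uses a convergent product. There the product absorbs an extra term in a squared recursion, and steps 2 and 3 are still needed.

Here the three steps are replaced by the single line (3.2) and an elementary product bound. Inequality (3.2) says that the slope loses at most the fraction $K\alpha_k$ of its value at iteration $k$, so it cannot tend to zero if the steplengths are summable. No rate has to be found, and no gradient norm enters the estimates of Lemma 2. To our knowledge, this argument has not been used before for these methods.

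The simplification relies on sufficient descent in the last step, which (1.6) supplies automatically. We therefore obtain the theorem of [7] in full, but we do not claim the wider theorem of [5], whose methods need not have that property.
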